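# The pointwise order of Jarratt-type methods for finite systems with a Lipschitz derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equations in $\mathbb R^d$ whose derivative $F'$ is invertible and Lipschitz, and ask at which solutions one step of the inverse-free Jarratt-type method has an error of order four. Outside an exceptional set, this happens exactly where $F'$ has a quadratic Taylor polynomial with a cubic remainder. The exceptional set is countable if $d=1$. If $d\ge2$, it has measure zero but may have Hausdorff dimension $d$. For a scalar equation that is twice differentiable at its solution, we give a criterion with no exceptions. Under a mild condition on the nodes, the almost everywhere theorem extends to a class of methods of arbitrary order that use one value of $F$ per step.

*Keywords:* Nonlinear systems; Jarratt-type methods; Order of convergence; Pointwise regularity

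*AMS classification:* 65H10; 65H05; 26B05

## 1. Introduction

When a value of $F$ costs much more than a value of its derivative, it pays to evaluate $F$ once and $F'$ several times in each step [9, 13]. The inverse-free scheme of Argyros, Chen and Qian [1] is of this kind. For the equation $F(x)=F(r)$, it sends $x$ to the point $\Phi_r(x)$ given by

$$
\begin{gathered}
u=-F'(x)^{-1}\bigl(F(x)-F(r)\bigr),\qquad H=F'(x)^{-1}F'(x+\tfrac23u)-I,\\
\Phi_r(x)=x+\bigl(I-\tfrac34H+\tfrac98H^2\bigr)u .
\end{gathered}\tag{1}
$$

The method uses only the right-hand side $F(r)$, but it is convenient to label each equation by its solution $r$. We say that the method has *order $s$ at $r$* if

$$
\Phi_r(x)-r=O(|x-r|^s)\qquad (x\to r).\tag{2}
$$

Both the constant and the neighbourhood may depend on $r$. Estimate (2) gives local convergence with $Q$-order and $R$-order at least $s$.

Order four was obtained in [1] under the conditions

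$$
|F''(x)|\le L_1,\qquad |F'''(x)|\le L_2,\qquad |F'''(x)-F'''(y)|\le L_3|x-y|.\tag{3}
$$

Ezquerro and Hernández [6] proved a semilocal convergence theorem whose only regularity assumption is

$$
|F'(x)-F'(y)|\le K|x-y|,\tag{4}
$$

but the order they guarantee is two. Later work gives convergence of (1) under Hölder conditions on $F'$ [2], and order four for related methods under assumptions on the first three derivatives [4, 7].

All these conditions are sufficient ones, and they do not tell us what the method actually needs. For Newton's method, Manton [10] found a necessary and sufficient condition for quadratic convergence to a given nondegenerate critical point. We know of no such result for (1) at an individual solution. The difficulty is that the errors made at the two nodes can cancel, as they do in the examples of Section 4.

In this paper we assume (4) and compare (2) with the pointwise condition

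$$
F'(x)=P'(x)+O(|x-r|^{s-1})\quad(x\to r)\quad\text{for some polynomial map }P,
$$

which we call $(T_s)$. For maps of $\mathbb R^d$ with invertible derivative, we prove that **(1) has order four at $r$ if and only if $(T_4)$ holds at $r$, with at most countably many exceptions when $d=1$, and with a null set of exceptions when $d\ge2$.** If $d=1$ and $F''(r)$ exists, we characterize every order in $(2,4]$ for that single equation. The result for systems is proved for a class of multipoint methods of arbitrary order. Finally, examples show that any countable set can consist of exceptions when $d=1$, and that the exceptions can have full Hausdorff dimension when $d\ge2$.

The one-step estimate (2) cannot be replaced here by the $R$-order. Indeed, (1) solves every system with $F(x_1,x_2)=(x_1,x_2+g(x_1))$ in two steps, however rough $g'$ is.

The almost everywhere theorem is modelled on those of Marcinkiewicz and Zygmund [11] and Ash [3] for linear difference quotients, and its proof uses Campanato's iteration over scales [5]. The scalar theorems rest on an energy identity of the kind used for neutral delay equations [8].

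Throughout, $\Omega\subset\mathbb R^d$ is open, $F\in C^1(\Omega,\mathbb R^d)$ satisfies (4) locally, and $F'(x)$ is invertible for all $x\in\Omega$. We write $|\cdot|$ for Euclidean and operator norms, and $B(t)=\{x:|x|\le t\}$.

## 2. An almost everywhere theorem

We treat (1) together with all methods of the form

$$
\begin{gathered}
z_j=x+V_j(H_1,\dots,H_{j-1})u,\qquad H_j=F'(x)^{-1}F'(z_j)-I\qquad(1\le j\le m),\\
\Phi_r(x)=x+W(H_1,\dots,H_m)u .
\end{gathered}\tag{5}
$$

Here $u$ is as in (1), and $V_j$ and $W$ are $C^\infty$ matrix functions near the origin such that

$$
V_j(0)=c_jI,\qquad W=I-\sum_{j=1}^m b_jH_j+O\Bigl(\sum_j|H_j|^2\Bigr),\qquad b_j,c_j\in\mathbb R .
$$

We put $z_0=x$, $c_0=0$ and $b_0=1-\sum_{j\ge1}b_j$. The method has *classical order* $p\in\mathbb N$ if it has order $p$ at every regular point of every polynomial map. Explicit Runge–Kutta steps for the continuous Newton equation give members of (5) of arbitrarily high classical order.

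Let $q\ge2$ be the least integer for which

$$
\beta:=1-q\sum_{j=0}^m b_jc_j^{\,q-1}\ne0 .
$$

Thus the quadrature rule on $[0,1]$ with nodes $c_j$ and weights $b_j$ is exact up to degree $q-2$ and no further. We shall see that $q\ge p$. For (1) and for Jarratt's method [9], we have $m=1$, $c_1=2/3$, $b_1=3/4$ and $p=q=4$.

Our condition on the nodes is that, for some $k$,

$$
b_k\ne0,\qquad c_k\ne1,\qquad c_k\ne c_j\ \text{ whenever } j\ne k \text{ and } b_j\neq0.\tag{6}
$$

If $p\ge3$, then $\sum b_jc_j=1/2$, so (6) holds whenever the nodes of nonzero weight are distinct. Finally, let

$$
e_n(r,t)=\min_{\deg Q\le n}\ \max_{|x-r|\le t}|F'(x)-Q'(x)| ,
$$

where $Q$ ranges over polynomial maps.

**Theorem 2.1.** *Let $F'$ be invertible and locally Lipschitz on $\Omega\subset\mathbb R^d$. Let method (5) have classical order $p$, and let $2<s\le p$. Then the method has order $s$ at every point $r$ where*

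$$
e_{q-1}(r,t)=O(t^{s-1})\qquad(t\to0).\tag{7}
$$

*Conversely, if (6) holds, then (7) holds at almost every point where the method has order $s$. If $s=q$, or if $s$ is not an integer, (7) is equivalent to $(T_s)$.*

To work near a point $a$, we replace $F$ by $F'(a)^{-1}(F(a+\cdot)-F(a))$, which only translates the iterates. We may then assume that $a=0$, $F(0)=0$ and $F'(0)=I$. We first linearize the method about a polynomial.

**Lemma 2.2.** *With this normalization, let $F=P+G$, where $P$ is a polynomial map, $G(0)=0$ and $G'(x)=O(|x|^{\sigma-1})$ with $\sigma\ge2$. Let $x,r=O(t)$ and $h=r-x$. For a $C^1$ map $g$ put*

$$
\mathcal Mg=g(r)-g(x)-\sum_{j=0}^m b_jg'(z_j)h,
$$

*where the nodes are those computed from $F$. Then the following hold as $t\to0$.*

(a) *The function $z_j-x-c_jh$ is $O(t^2)$, and it is Lipschitz in $(x,h)$ with constant $O(t)$.*

(b) *$\Phi_r(x)-r=\mathcal MG+O(t^{\sigma+1}+t^p)$.*

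(c) *Let $Q$ be a polynomial map of degree at most $q$, possibly depending on $t$, with $Q'=O(t^{\sigma-1})$ on $B(t)$. If $Q_q$ is its homogeneous part of degree $q$, then $\mathcal MQ=\beta Q_q(h)+O(t^{\sigma+1})$.*

**Proof.** We have $u=(I+\bar H)h$, where

$$
\bar H=F'(x)^{-1}\int_0^1\bigl(F'(x+\lambda h)-F'(x)\bigr)\,d\lambda .
$$

By (4), $\bar H$ is $O(t)$ and has Lipschitz constant $O(1)$ in $(x,h)$. By induction on $j$, the same is true of $K_j=V_j(H_1,\dots,H_{j-1})(I+\bar H)-c_jI$ and of $H_j$. Since $z_j-x-c_jh=K_jh$, we obtain (a).

Let a tilde mark the quantities computed from $P$ with the same $x$ and $r$. From $P'(x)(u-\tilde u)=G(r)-G(x)-G'(x)u$ we get

$$
u-\tilde u=G(r)-G(x)-G'(x)h+O(t^{\sigma+1})=O(t^\sigma).
$$

Induction on $j$ now gives

$$
z_j-\tilde z_j=O(t^\sigma),\qquad H_j-\tilde H_j=G'(z_j)-G'(x)+O(t^\sigma)=O(t^{\sigma-1}).
$$

As $H_j,\tilde H_j=O(t)$, it follows that

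$$
\Phi_r(x)-\tilde\Phi_r(x)=u-\tilde u-\sum_{j\ge1}b_j(H_j-\tilde H_j)h+O(t^{\sigma+1})=\mathcal MG+O(t^{\sigma+1}).
$$

The function $\tilde\Phi_r(x)-r$ is smooth in $(x,r)$ and vanishes to order $p$ at $x=r$. It is therefore $O(t^p)$, which proves (b).

In (c) we have $Q''=O(t^{\sigma-2})$ on balls $B(O(t))$. By (a), replacing $z_j$ by $x+c_jh$ changes $\mathcal MQ$ by $O(t^{\sigma+1})$. What remains is the quadrature error for $\frac{d}{d\lambda}Q(x+\lambda h)$, which equals $\beta Q_q(h)$. □

Taking $P(x)=x$, $G(x)=(x_1^q,0,\dots,0)$ and $r=0$ in (b) and (c), we see that $q\ge p$.

**Proof of Theorem 2.1.** We write $e_n(t)=e_n(0,t)$.

*Step 1: the last assertion.* Terms of $P$ of degree at least $s$ can be dropped from $(T_s)$, so $(T_s)$ implies (7). Conversely, let $Q^{t}$ attain the minimum in (7). For $i\ge1$, the coefficients of degree $i$ of $Q^t-Q^{2t}$ are $O(t^{s-i})$. We sum over dyadic values of $t$. For $i<s$, the coefficients of $Q^t$ converge, with error $O(t^{s-i})$. For $i>s$, they are $O(t^{s-i})$. The case $i=s$ does not occur if $s=q$ or $s\notin\mathbb N$, and then the limits define a polynomial satisfying $(T_s)$.

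*Step 2: sufficiency.* Assume (7) at $r=0$. By Step 1, $(T_\sigma)$ holds for a noninteger $\sigma$ with $\max(2,s-1)<\sigma<s$, and with $\deg P<q$. Let $|x|=t$. On a ball $B(O(t))$ containing the nodes, we write $F-P=Q+g$ with $\deg Q<q$ and $g'=O(t^{s-1})$. Then $\mathcal Mg=O(t^s)$, and Lemma 2.2 gives $\Phi_0(x)=O(t^s)$.

*Step 3: reduction of the converse.* We restrict $r$ to a compact ball in $\Omega$. For large integers $N$, the sets

$$
A_{N,s}=\{r:\ |\Phi_r(x)-r|\le N|x-r|^s\ \text{ whenever } |x-r|<1/N\}\tag{8}
$$

are closed, and their union is the set of points of order $s$. By Lebesgue's density theorem, it is enough to prove (7) at a density point of $A=A_{N,s}$. We take this point to be $0\in A$.

We claim that if $(T_\sigma)$ holds at $0$, with $2\le\sigma<s$, then

$$
e_{q-1}(t)=O(t^{\nu-1}),\qquad \nu=\min(s,\sigma+1).\tag{9}
$$

This suffices. Indeed, $(T_2)$ follows from (4). As long as $\nu<s$, Step 1 and (9) let us replace $\sigma$ by a noninteger in $(\sigma+\frac12,\sigma+1)$. After finitely many repetitions, $\nu=s$.

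To prove the claim, write $F=P+G$ as in Lemma 2.2, with $\deg P<q$, and put $\Lambda=3+2\max|c_j|$. For small $t$, choose $Q$ of degree at most $q$ such that $g=G-Q$ satisfies

$$
g(0)=0,\qquad \max_{B(\Lambda t)}|g'|=e:=e_q(\Lambda t).
$$

Since $e=O(t^{\sigma-1})$, Lemma 2.2 applies to $Q$ and gives

$$
\mathcal Mg+\beta Q_q(h)=O(t^\nu)\qquad\text{for } r\in A,\quad x,r=O(t).\tag{10}
$$

Take $r=0$ and let $x$ run over $B(t)$. Then $\mathcal Mg=O(te)$, so

$$
\max_{B(t)}|Q_q|\le C(te+t^\nu).\tag{11}
$$

Hence $e_{q-1}(t)\le\max_{B(t)}|g'+Q_q'|\le C(e_q(\Lambda t)+t^{\nu-1})$. It remains to prove that $e_q(t)=O(t^{\nu-1})$.

*Step 4: averaging over the steps that share a node.* Let $k$ be as in (6), and fix any $w\in B(t)$. By Lemma 2.2(a) and the contraction principle, for each $h\in B(t)$ there is a unique $x$ within distance $t$ of $w-c_kh$ such that the step from $x$ towards $r=x+h$ has $z_k=w$. For this step,

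$$
x=w-c_kh+\cdots,\qquad r=w+(1-c_k)h+\cdots,\qquad z_j=w+(c_j-c_k)h+\cdots,\tag{12}
$$

where the omitted terms are $O(t^2)$ and have Lipschitz constant $O(t)$ in $h$. All these points lie in $B(\Lambda t)$.

Since $c_k\ne1$, the map $h\mapsto r$ is bi-Lipschitz, with constants independent of $t$ and $w$. Since $0$ is a density point of $A$, the set of $h\in B(t)$ with $r\notin A$ has measure $o(t^d)$, uniformly in $w$. On that set the left side of (10) is $O(te+t^\nu)$, by (11).

Fix a smooth function $\psi$ supported in $B(1/2)$ with $\int\psi=1$, and put $\phi_t(h)=-t^{-d-1}(\nabla\psi)(h/t)^{T}$. Then

$$
\int\phi_t(h)\,dh=0,\qquad\int h\,\phi_t(h)\,dh=I .
$$

Multiplying on the right by $\phi_t(h)$ and integrating, we obtain

$$
\int\bigl(\mathcal Mg+\beta Q_q(h)\bigr)\phi_t(h)\,dh=o(1)\,e+O(t^{\nu-1}).\tag{13}
$$

The node $z_k$ contributes exactly $-b_kg'(w)$ to this integral.

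In the other terms, we may discard the omitted parts of (12) at a cost of $O(te)$. For $g(r)$ and $g(x)$, this follows from $|g'|\le e$. For a node with $j\ne k$ and $b_j\ne0$, we change variables by $z_j=w+(c_j-c_k)h'$. The map $h\mapsto h'$ is bi-Lipschitz, moves points by $O(t^2)$, has Jacobian $1+O(t)$, and its image contains $B(t/2)$. It therefore changes the kernel $h\phi_t(h)$ by $O(t)$ in $L^1$.

Thus (13) becomes

$$
b_kg'(w)=M(w)+o(1)\,e+O(t^{\nu-1}),\tag{14}
$$

uniformly for $w\in B(t)$, where

$$
\begin{aligned}
M(w)=\int\Bigl[&g(w+(1-c_k)h)-g(w-c_kh)\\
&-\sum_{j\ne k}b_jg'(w+(c_j-c_k)h)h+\beta Q_q(h)\Bigr]\phi_t(h)\,dh .
\end{aligned}
$$

The last term contributes a constant, and the second contributes zero if $c_k=0$. By (6), every other nonzero term is a convolution of $g$ or $g'$ with a smooth kernel of scale $t$. Hence the derivatives of $M$ of order $q$ are $O(et^{-q})$ on $B(t)$.

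*Step 5: iteration.* Let $0<\theta<1$. By (14) and Taylor's formula, $g'$ differs on $B(\theta t)$ from a matrix polynomial of degree less than $q$ by at most $(C\theta^q+o(1))e+Ct^{\nu-1}$.

After increasing $C$, we may take this polynomial to be a derivative. Indeed, consider two seminorms on the matrix polynomials of degree less than $q$: the uniform distance on $B(1)$ to derivatives of $C^1$ maps, and that to derivatives of polynomial maps of degree at most $q$. A uniform limit of derivatives is a derivative, so the seminorms have the same kernel. They are therefore equivalent, and by scaling the same constant serves for every ball. We conclude that

$$
e_q(\theta t)\le\bigl(C\theta^q+o(1)\bigr)e_q(\Lambda t)+Ct^{\nu-1},
$$

with $C$ independent of $\theta$ and $t$.

Since $\nu-1<q$, we can fix $\theta$ so that $C\theta^q\le\frac14(\theta/\Lambda)^{\nu-1}$. For small $t$, the function $\chi(t)=e_q(t)/t^{\nu-1}$ then satisfies $\chi(\theta t)\le\frac12\chi(\Lambda t)+C'$. So $\chi$ is bounded near zero, and (9) follows. □

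In particular, the hypotheses (3) are necessary for order four in the sense of Lusin.

**Corollary 2.3.** *Let $F$ be as in Theorem 2.1, and let (1) have order four at each point of a compact set $E\subset\Omega$. For every $\varepsilon>0$, there is a map satisfying (3) on $\mathbb R^d$ that agrees with $F$ on $E$ outside a set of measure less than $\varepsilon$.*

**Proof.** For large $N$, let $E_N$ be the set of $r\in E$ for which there is a cubic map $P_r$, with coefficients bounded by $N$, such that $|F(x)-P_r(x)|\le N|x-r|^4$ for $|x-r|<1/N$. These sets are closed and increasing, and by Theorem 2.1 they cover almost all of $E$.

For nearby $r,r'\in E_N$, the polynomial $P_r-P_{r'}$ is $O(|r-r'|^4)$ on the ball with centre $r$ and radius $|r-r'|$. Its derivatives of order $j\le3$ at $r$ are thus $O(|r-r'|^{4-j})$. By Whitney's extension theorem [12, Ch. VI], a bounded family of jets with this property extends to a map with bounded derivatives up to order three and a Lipschitz third derivative. □

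## 3. Two theorems for scalar equations

Now let $d=1$ and write $f$ for $F$. We consider any method (5) with $m=1$ and classical order four, such as (1) or Jarratt's method. The inequality $q\ge4$ forces $c_1=2/3$ and $b_1=3/4$. A step from a point $x$ near $r$ uses $f$ only between $r$ and $x$, so the two sides of $r$ can be studied separately.

**Theorem 3.1.** *Let $f'$ be nonzero and Lipschitz near $r$, and suppose that $f''(r)$ exists. Put*

$$
g(x)=f(r+x)-f(r)-f'(r)x-\tfrac12f''(r)x^2 .
$$

*For $2<s\le4$, the method has order $s$ at $r$ if and only if*

$$
xg'(x)-3g(x)=O(|x|^s).\tag{15}
$$

Condition (15) says that $(g/x^3)'=O(|x|^{s-4})$. For $s<3$, it is equivalent to $(T_s)$. For $s>3$, it is equivalent to

$$
g'(x)=3a_\pm x^2+O(|x|^{s-1})\qquad(x\to0^\pm)\tag{16}
$$

for some constants $a_\pm$, and this is $(T_s)$ when $a_+=a_-$.

**Theorem 3.2.** *Let $f'$ be nonzero and locally Lipschitz on $\Omega\subset\mathbb R$. There is a countable set outside which the following holds for all $s\in(2,4]$. The method has order $s$ at $r$ if and only if $f''(r)$ exists and (15) holds. For $s\ne3$, it has order $s$ at $r$ if and only if $(T_s)$ holds at $r$.*

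Both proofs use the next lemma, in which $\ell=\ln3$ and $Sv(\tau)=v(\tau-\ell)$.

**Lemma 3.3.** *Let $v$ be bounded and continuous on a half-line $(-\infty,\tau_*]$, and put $\bar v(\tau)=\int_0^\infty e^{-2\lambda}v(\tau-\lambda)\,d\lambda$. Suppose that, for some $\alpha>0$,*

$$
\rho:=v+Sv-4\bar v=O(e^{\alpha\tau}).
$$

*Suppose also that there are $\tau_n\to-\infty$ with $\max_{[\tau_n-L,\tau_n]}|v|\to0$ for every $L>0$. Then $v-3Sv=O(e^{\alpha\tau})$.*

**Proof.** For $c\in\mathbb R$, put $v_c=v-3ce^\tau$ and $\bar v_c=\bar v-ce^\tau$. Then

$$
\bar v_c'+2\bar v_c=v_c,\qquad v_c+Sv_c-4\bar v_c=\rho .
$$

The energy $\mathcal E_c(\tau)=\int_{\tau-\ell}^\tau v_c^2-4\bar v_c(\tau)^2$ therefore satisfies

$$
\mathcal E_c'=(v_c-4\bar v_c)^2-(Sv_c)^2=\rho\,(\rho-2Sv_c).
$$

Since $\mathcal E_c(\tau_n)\to0$, we have

$$
\mathcal E_c(\tau)=\int_{-\infty}^\tau\rho\,(\rho-2Sv_c).\tag{17}
$$

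At a given $\tau$, the choice $c(\tau)=e^{-\tau}\bar v(\tau)$ removes the negative term of the energy. Put

$$
N(\tau)^2=\mathcal E_{c(\tau)}(\tau)=\int_{\tau-\ell}^\tau v_{c(\tau)}^2,\qquad N^*(\tau)=\sup_{\tau'\le\tau}N(\tau')<\infty .
$$

The function $\bar v_{c(\tau)}$ vanishes at $\tau$. Integrating its differential equation from $\tau$ to $\tau-\ell$ gives

$$
|\bar v(\tau)-3S\bar v(\tau)|=e^\tau|c(\tau)-c(\tau-\ell)|\le CN(\tau).\tag{18}
$$

Hence, for every $j\ge0$, the $L^2$ norm of $v_{c(\tau)}$ on $[\tau-(j+1)\ell,\tau-j\ell]$ is at most

$$
N(\tau-j\ell)+C3^{-j}e^\tau|c(\tau)-c(\tau-j\ell)|\le\Bigl(1+C\sum_{i=0}^{j-1}3^{i-j}\Bigr)N^*(\tau)\le CN^*(\tau).
$$

Now (17) yields $N(\tau)^2\le Ce^{2\alpha\tau}+Ce^{\alpha\tau}N^*(\tau)$. The right side increases with $\tau$, so it also bounds $N^*(\tau)^2$. Thus $N^*(\tau)=O(e^{\alpha\tau})$.

Let $w=v-3Sv$. By (18),

$$
w+Sw=4(\bar v-3S\bar v)+\rho-3S\rho=O(e^{\alpha\tau}).
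$$

So $|w(\tau)|\le Ce^{\alpha\tau}+|w(\tau-j\ell)|$ for all $j$. We choose $j$ with $\tau-j\ell\in[\tau_n-\ell,\tau_n]$ and let $n\to\infty$. □

**Proof of Theorem 3.1.** We normalize at $r=0$ and consider $x>0$. For later use, we prove more than is stated. Let $g=f-x-ax^2$ for some constant $a$, and assume only that

$$
\max_{[0,t_n]}|g'|=o(t_n)\quad\text{for some sequence } t_n\downarrow0.\tag{19}
$$

This holds with $a=f''(0)/2$ if $f''(0)$ exists. We show that, under (19), estimates (2) and (15) are equivalent as $x\downarrow0$. For this purpose we may redefine $g$ to be zero for $x<0$.

Put $\kappa=g'-3g/x$, so that $(g/x^3)'=\kappa/x^3$. The node $z=x-\frac23f/f'$ is a Lipschitz function of $x$, with $z'=\frac13+O(x)$ almost everywhere. If $g'=O(x^{\sigma-1})$ with $2\le\sigma\le3$, then Lemma 2.2(b) gives

$$
\frac{4\Phi_0(x)}x=g'(x)+3g'(z)-\frac{4g(x)}x+O(x^\sigma).\tag{20}
$$

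Since $z=x/3+O(x^2)$, this can be written as

$$
\frac{4\Phi_0(x)}x=\kappa(x)+3\kappa(z)-\frac{g(x)-27g(x/3)}x+O(x^\sigma).\tag{21}
$$

Suppose that (15) holds, that is, $\kappa=O(x^{s-1})$. We can take $\sigma=2$ if $s\le3$, and $\sigma=3$ if $s>3$. Moreover,

$$
g(x)-27g(x/3)=x^3\int_{x/3}^x\kappa(y)y^{-3}\,dy=O(x^s).
$$

So (21) gives order $s$.

Conversely, suppose that $\Phi_0(x)=O(x^s)$ and $g'=O(x^{\sigma-1})$, and put $\nu=\min(s,\sigma+1)>2$. We have $3g'(z)=9(g\circ z)'+O(x^\sigma)$ almost everywhere, and $g(z)=g(x/3)+O(x^{\sigma+1})$. Integrating (20), we find

$$
g(x)+9g(x/3)-4\int_0^x\frac{g(y)}y\,dy=O(x^\nu).
$$

By this estimate and (19), Lemma 3.3 applies to $v(\tau)=e^{-2\tau}g(e^\tau)$ with $\alpha=\nu-2$. It gives $g(x)-27g(x/3)=O(x^\nu)$. Then (21) shows that

$$
\kappa(x)+3\kappa(z(x))=O(x^{\nu-1}).
$$

Let $x_0=x$ and $x_{j+1}=z(x_j)$. For small $x$, we have $x_j\le C3^{-j}x$ and $x_{j+1}\ge x_j/4$. As $\nu>2$,

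$$
|\kappa(x)|\le C\sum_{i<j}3^ix_i^{\nu-1}+3^j|\kappa(x_j)|\le Cx^{\nu-1}+Cx\,\frac{|\kappa(x_j)|}{x_j}.
$$

Choose $j$ with $x_j\in[t_n/4,t_n]$ and let $n\to\infty$. By (19), the last term tends to zero. Hence $\kappa=O(x^{\nu-1})$.

By (4) we may start with $\sigma=2$, which settles the case $s\le3$. If $s>3$, we obtain $\kappa=O(x^2)$ and hence $g'=O(x^2|\ln x|)$. We repeat the argument with $\sigma=5/2$. Now $\nu>3$, so $g/x^3$ is bounded and $g'=O(x^2)$. A last repetition, with $\sigma=3$, gives (15). □

**Proof of Theorem 3.2.** Cover $\Omega$ by countably many compact intervals. Every point of order greater than two belongs to one of the sets $A_{N,s}$ in (8), with $s\in(2,3)$ rational. Each of these sets has only countably many isolated points. We show that $f'$ has one-sided derivatives at all its other points.

Normalize at such a point, and take $r_n\in A_{N,s}\setminus\{0\}$ with $r_n\to0$. We compare the equations for the solutions $0$ and $r_n$ on a scale somewhat larger than their distance. Put

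$$
t_n=|r_n|^{2/s},\qquad \eta_n=r_n/t_n,\qquad g_n(x)=\frac{f(t_nx)-t_nx}{t_n^2},
$$

so that $\eta_n^2=t_n^{s-2}\to0$. The functions $g_n'$ are uniformly Lipschitz and vanish at zero. Along a subsequence, $g_n$ therefore converges in $C^1$ on compact sets to a function $\Gamma$ with $|\Gamma(x)|\le Cx^2$.

Lemma 2.2 with $\sigma=2$, together with (4), gives

$$
g_n'(x)+3g_n'\Bigl(\frac{x+2\eta}3\Bigr)-4\,\frac{g_n(x)-g_n(\eta)}{x-\eta}=O(\eta_n^2),\qquad \eta\in\{0,\eta_n\},
$$

uniformly on compact subsets of $(0,\infty)$. We first pass to the limit with $\eta=0$. Then we subtract the two relations, divide by $\eta_n$, and pass to the limit in the sense of distributions, using $g_n(\eta_n)=O(\eta_n^2)$. The results are

$$
\Gamma'(x)+3\Gamma'(x/3)=\frac{4\Gamma(x)}x,\qquad \Gamma''(x/3)=\frac{2\Gamma(x)}{x^2}\qquad(x>0).
$$

The second identity shows that $\Gamma\in C^2(0,\infty)$. Differentiating the first and substituting the second, we obtain

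$$
x^2\Gamma''-4x\Gamma'+6\Gamma=0 .
$$

So $\Gamma=ax^2+bx^3$ for $x>0$, and the bound on $\Gamma$ forces $b=0$.

Hence $g=f-x-ax^2$ satisfies (19). By the preceding proof, (15) holds as $x\downarrow0$, so $g'=O(x^{s-1})$. Thus $f'$ has a right derivative at $0$, and by symmetry it has a left derivative. A real function has unequal one-sided derivatives at only countably many points. The first assertion now follows from Theorem 3.1.

It remains to show that $a_+=a_-$ in (16), with countably many exceptions. We may take $s>3$ rational. Let $D_N$ be the set of $r$ such that, on each side of $r$, the function $f$ is within $N|x-r|^s$ of a cubic for $|x-r|<1/N$. Every point satisfying (16) lies in some $D_N$. We discard the isolated points of these sets.

Let $r\in D_N$ be a remaining point, and take $r'\in D_N$ at a small distance $t>0$ from $r$. The interval $[r-t,r+t]$ lies on one side of $r'$, so a single cubic approximates $f$ on it to within $O(t^s)$. Its leading coefficient differs from both $a_+$ and $a_-$ by $O(t^{s-3})$. Letting $r'\to r$, we get $a_+=a_-$. □

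## 4. Examples

In all the examples the method is (1).

**Example 4.1.** The system

$$
F(x_1,x_2)=\bigl(x_1^3\ln x_1^2+2x_2-\tfrac1{16},\ x_1(x_2-2)\bigr)=0
$$

is studied in [6], where order two is guaranteed. It has the solution $r=(0,1/32)$. Comparing $x_1^3\ln x_1^2$ with $x_1^3\ln t^2$, we see that $e_3(r,t)=O(t^2)$. So Theorem 2.1 gives order three, although $F''$ is not Lipschitz. This order is exact, since Lemma 2.2 with $\sigma=5/2$ gives

$$
F'(r)\bigl(\Phi_r(t,\tfrac1{32})-r\bigr)=\bigl((\tfrac23-\tfrac12\ln3)\,t^3,\ 0\bigr)+O(t^{7/2}).
$$

**Example 4.2.** Condition (4) alone does not force any second derivative at a given solution. Let $\omega>0$ satisfy $\tan(\frac12\omega\ln3)=\omega/2$. Then $\lambda=2+i\omega$ satisfies $\lambda(1+3^{2-\lambda})=4$. Hence $g(x)=x^2\cos(\omega\ln|x|)$ solves

$$
g'(x)+3g'(x/3)=4g(x)/x .
$$

As $g'$ is Lipschitz, Lemma 2.2 shows that the method has order three at $0$ for $f=x+g$. Yet $f'$ has no one-sided derivative there.

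**Example 4.3.** The exceptional set in Theorem 3.2 can contain any given sequence of distinct points $r_1,r_2,\ldots$ of a bounded interval. Take

$$
f(x)=x+\sum_n\varepsilon_n(x-r_n)_+^2,\qquad 0<\varepsilon_n\le2^{-n}\min\bigl(1,\ \min_{i<n}|r_n-r_i|^2\bigr).
$$

On each side of $r_i$, the derivative $f'$ is affine up to an error $O(|x-r_i|^3)$. Theorem 3.1, applied to each side, gives order four at $r_i$. The two slopes differ, so $f''(r_i)$ does not exist.

**Example 4.4.** For $d\ge2$, the exceptional set can have Hausdorff dimension $d$, even when $F\in C^3$.

For $n\ge10$, let $\rho_n=2^{-n^2}$ and $R_n=\rho_n/n$. We define closed discs of level $n$ and radius $R_n$ in $\mathbb R^2$. Level 10 has one disc, centred at the origin. The centres of level $n$ are the points of $n\rho_n\mathbb Z^2$ within distance $R_{n-1}/2$ of a centre of level $n-1$. Let $E$ be the set of points that lie in a disc of every level.

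We define a probability measure on $E$ by sharing the mass of each disc equally among the discs of the next level inside it. A disc of level $n$ then has mass at most $C^n(n!)^4R_n^2$. So a disc of radius $\delta\in[R_n,R_{n-1})$ has mass at most $C^{n+1}(n!)^4\delta^2$, which is $O(\delta^{2-\varepsilon})$ for every $\varepsilon>0$. By the mass distribution principle, $E\times\mathbb R^{d-2}$ has dimension $d$.

Fix a nonzero $\varphi\in C_c^\infty(1,2)$ with $|\varphi|,|\varphi'|\le1$. In polar coordinates $(\varrho,\vartheta)$ about each centre of level $n$, put

$$
g=\rho_n^4\,\varphi(\varrho/\rho_n)\sin n\vartheta\qquad(\rho_n\le\varrho\le2\rho_n).
$$

These annuli are disjoint, and we put $g=0$ outside them. On an annulus of level $n$, the derivatives of order $j$ are $O(n^j\rho_n^{4-j})$, so $g\in C^3$.

We claim that

$$
|g(x)|+|g'(x)(x-r)|\le C|x-r|^4\qquad(r\in E).\tag{22}
$$

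Let $x$ lie in an annulus of level $n$ with centre $c$. If $|r-c|\le R_n$, then $|x-r|\ge\rho_n/2$, while $g(x)$, $g'(x)(x-c)$ and $g'(x)(c-r)$ are all $O(\rho_n^4)$. Otherwise $|x-r|\ge n\rho_n/2$, and (22) follows from $g=O(\rho_n^4)$ and $g'=O(n\rho_n^3)$.

Now let $F(x)=x+(g(x_1,x_2),0,\dots,0)$, take $r\in E\times\mathbb R^{d-2}$, and put $t=|x-r|$. By (22), $u=r-x+O(t^4)$. So the node $z=x+\frac23u$ satisfies $u=-3(z-r)+O(t^4)$. Applying (22) at $x$ and at $z$, we get $Hu=O(t^4)$. The method therefore has order four at $r$.

If $(T_4)$ held at $r$, then (22) would force the cubic Taylor polynomial of $g$ to vanish, and $g'(x)$ would be $O(|x-r|^3)$. But for every $n$, there are points within distance $3\rho_n$ of $r$ where $|g'|$ is at least a fixed positive multiple of $n\rho_n^3$. So $(T_4)$ fails at every point of $E\times\mathbb R^{d-2}$.
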